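# ON ENDPOINTS OF α-NONEXPANSIVE MULTI-VALUED MAPPINGS WITH NEGATIVE α IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An α-nonexpansive multi-valued mapping with α < 0 fixes every point, so we study its endpoints, the points $p$ with $Tp=\{p\}$. On closed convex subsets of Hilbert spaces and for $-1\le\alpha<0$, the endpoint set is convex, and it is nonempty whenever there is a bounded sequence of approximate endpoints. Both statements fail for every $\alpha<-1$. If the values have affine dimension at most $n$ and $-1/n\le\alpha<0$, a Mann-type scheme using their centroids converges weakly to a common endpoint that solves a split equilibrium problem, provided that one exists. For every $\alpha<-1/n$ the scheme fails in $\mathbb R^n$. Finally, let $-1\le\alpha<0$ and $0<\varepsilon\le|\alpha|/30$. For mappings that have an endpoint and act on closed convex subsets of the unit ball of $\mathbb R^n$, the worst-case number of evaluations needed to find an ε-endpoint deterministically lies between $2^{\lfloor|\alpha|n/160\rfloor}$ and $n(|\alpha|\varepsilon)^{-O(1+|\alpha|n)}$.

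**Key Words and Phrases:** α-nonexpansive multi-valued mapping, endpoint, centroid, split equilibrium problem, oracle complexity.

**2020 Mathematics Subject Classification:** 47H10, 47H04, 47J25, 52A20, 68Q25.

## 1. Introduction

Let $X$ be a real Hilbert space and $C$ a nonempty closed convex subset of $X$. We write $\rightharpoonup$ for weak convergence, $P_C$ for the metric projection, and $H$ for the Hausdorff metric. The nonempty closed bounded subsets of $C$ form the family $CB(C)$, and the nonempty compact ones form $K(C)$.

Extending a single-valued notion of Aoyama and Kohsaka [1], Li, Zhang and Wang [9] call $T:C\to CB(C)$ *α-nonexpansive*, for a real number $\alpha<1$, if

$$H(Tx,Ty)^2\le(1-2\alpha)\|x-y\|^2+\alpha\, d(y,Tx)^2+\alpha\, d(x,Ty)^2,\quad\forall x,y\in C.\tag{1.1}$$

The values $\alpha=0,\frac13,\frac12$ give the nonexpansive, hybrid [6] and $\frac12$-nonspreading [14] mappings.

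For a bifunction $F:C\times C\to\mathbb R$, let $EP(F)$ be the set of $x\in C$ with $F(x,y)\ge0$ for all $y\in C$. Let $Q$ be a nonempty closed convex subset of a second Hilbert space $Y$, and let $A:X\to Y$ be bounded and linear. The split equilibrium problem for bifunctions $F_1$ on $C$ and $F_2$ on $Q$ has the solution set

$$SEP(F_1,F_2)=\{x\in EP(F_1):Ax\in EP(F_2)\}.$$

Following Suantai et al. [14], the authors of [9] studied the scheme

$$u_k=J_{r_k}^{F_1}\big(I-\gamma A^*(I-J_{r_k}^{F_2})A\big)x_k,\qquad x_{k+1}\in\lambda_{0,k}x_k+\sum_{i=1}^m\lambda_{i,k}T_iu_k,\tag{1.2}$$

where $J_r^F$ is the resolvent of $F$. Their convergence theorem assumes that $0\le\alpha<1$ and that each $T_i$ satisfies the *endpoint condition*: $T_ip=\{p\}$ at every fixed point $p$.

Definition (1.1) also allows negative α. Indeed, the one example worked out in [9] has $\alpha=-\frac14$, although none of the theorems there covers it. For $\alpha<0$, putting $y=x$ in (1.1) gives $x\in Tx$ for every $x$. A single-valued mapping of this kind is therefore the identity (cf. [2]), and so is any such mapping with the endpoint condition. The objects that remain of interest are the *endpoints* and the *residual*,

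$$E(T)=\{p\in C:Tp=\{p\}\},\qquad R_T(x)=\sup_{a\in Tx}\|a-x\|.$$

We call $x$ an *ε-endpoint* if $R_T(x)\le\varepsilon$.

**Remark 1.1.** If $S:C\to CB(C)$ is nonexpansive, then $Tx=\{x\}\cup Sx$ is α-nonexpansive for every $\alpha<0$, and $R_T=R_S$. So the endpoint problem for negative α contains the endpoint problem for nonexpansive mappings.

Panyanak [12] proved that a nonexpansive multi-valued mapping of a bounded closed convex subset of a uniformly convex space has an endpoint if it has ε-endpoints for all $\varepsilon>0$. In [13] he approximated endpoints by moving toward farthest points of the values. For $\alpha\ge0$, no point of $Tx$ is farther from an endpoint than $x$ is. This fails for $\alpha<0$, where $Tx$ can contain both good and bad directions. We know of no earlier results on endpoints in this range.

This paper asks how far below zero α can go before endpoints lose their structure, and before they can no longer be found. There are three answers.

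1. For $-1\le\alpha<0$, the set $E(T)$ is convex and the demiclosedness principle holds, without compactness of the values. For $\alpha<-1$, every nonempty closed subset of $C$ is an endpoint set (Theorems 3.3 and 3.4).
2. If the values have affine dimension at most $n$, then (1.2) with centroids in place of arbitrary selections converges weakly for $-1/n\le\alpha<0$, under the usual consistency and parameter assumptions. For $\alpha<-1/n$, every rule based on $(x,Tx)$ that never increases the distance to endpoints can stall (Theorems 4.2 and 4.4).
3. The order $1/n$ is critical, up to a logarithm, for all deterministic algorithms. In the unit ball of $\mathbb R^n$, for $-1\le\alpha<0$ and $\varepsilon\le|\alpha|/30$, the number of evaluations needed is exponential in $|\alpha|n$. Our upper and lower bounds differ by a polynomial factor and by a factor of order $\log\frac1{|\alpha|\varepsilon}$ in the exponent (Theorem 5.3).

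Exponential lower bounds are classical for Brouwer fixed points [8], and the complexity of fixed points of set-valued contractions is studied in [15]. In our setting, exponential cost appears for every fixed $\alpha\in[-1,0)$, however close to zero, although the solution set is convex.

## 2. Preliminaries

The bifunctions $F:C\times C\to\mathbb R$ below satisfy the usual assumptions, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{s\downarrow0}F(sz+(1-s)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [7] *For $r>0$ and $x\in X$ there is exactly one $z=J_r^Fx\in C$ such that $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $J_r^F$ is firmly nonexpansive, and its fixed point set is $EP(F)$.*

The next lemma is standard.

**Lemma 2.2.** *If $\inf_k r_k>0$, $z_k=J_{r_k}^Fw_k\rightharpoonup z$ and $z_k-w_k\to0$, then $z\in EP(F)$.*

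*Proof.* For $y\in C$, (A2) gives $F(y,z_k)\le\frac1{r_k}\langle y-z_k,z_k-w_k\rangle\to0$. Hence $F(y,z)\le0$ by (A4). For $y_s=sy+(1-s)z$ we obtain $0=F(y_s,y_s)\le sF(y_s,y)$, and (A3) yields $F(z,y)\ge0$. ∎

**Lemma 2.3.** (Opial [11]) *Let $\emptyset\ne\Theta\subset X$. If $\|x_k-p\|$ converges for every $p\in\Theta$, and all weak cluster points of $\{x_k\}$ lie in Θ, then $\{x_k\}$ converges weakly to a point of Θ.*

The centroid of a finite-dimensional compact convex set is taken with respect to Lebesgue measure on its affine hull.

**Lemma 2.4.** (Minkowski–Radon, see [3]) *If $D$ is a nonempty compact convex set of dimension at most $n$ with centroid $g$, then $g-\frac1n(a-g)\in D$ for every $a\in D$.*

From now on $\alpha<0$ and $\beta=-\alpha$. With $t=\|x-y\|$, inequality (1.1) reads

$$H(Tx,Ty)^2-t^2\le\beta\big(t^2-d(y,Tx)^2\big)+\beta\big(t^2-d(x,Ty)^2\big).\tag{2.1}$$

Since $x\in Tx$ and $y\in Ty$, both brackets on the right are nonnegative. Thus the class grows with β. Also $T$ is $\sqrt{1+2\beta}$-Lipschitz, so $R_T$ is Lipschitz. We shall use the nonnegative sublinear function

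$$h_x(v)=\sup_{a\in Tx}\langle a-x,v\rangle .$$

**Lemma 2.5.** *Let $T:C\to CB(C)$ be α-nonexpansive, $p\in E(T)$ and $x\in C$. Put $f(a)=\|a-p\|^2-\|x-p\|^2$. Then*

$$\sup_{Tx}f\le\beta\sup_{Tx}(-f),\tag{2.2}$$

$$h_x(x-p)\le\beta h_x(p-x),\qquad R_T(x)^2\le2(1+\beta)h_x(p-x).\tag{2.3}$$

*Proof.* Inequality (2.2) is (2.1) with $y=p$. Since $f(a)=\|a-x\|^2-2\langle a-x,p-x\rangle$, we have $\sup_{Tx}(-f)\le2h_x(p-x)$. Therefore

$$\|a-x\|^2+2\langle a-x,x-p\rangle\le2\beta h_x(p-x),\quad\forall a\in Tx.$$

Both parts of (2.3) follow. ∎

All our examples are built with the following lemma.

**Lemma 2.6.** *Let $U:C\to CB(X)$ satisfy $x\in Ux$ for all $x$. Suppose that any two points of $C$ can be labelled $x,y$ so that, with $t=\|x-y\|$,*

$$H(Ux,Uy)^2-t^2\le\beta\big(t^2-d(y,Ux)^2\big).\tag{2.4}$$

*Then $Tx=\overline{\operatorname{conv}}\,P_C(Ux)$ is α-nonexpansive.*

*Proof.* Neither applying $P_C$ nor taking closed convex hulls increases Hausdorff distances, so $H(Tx,Ty)\le H(Ux,Uy)$. Since $P_Cy=y$, we have $d(y,Tx)\le d(y,Ux)$. Finally $d(x,Ty)\le t$, because $y\in Ty$. This gives (2.1). ∎

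When $Ux=\operatorname{conv}\{Vx:V\in\mathcal V\}$ for a finite family $\mathcal V$ of single-valued mappings, we check (2.4) using $H(Ux,Uy)\le\max_{V\in\mathcal V}\|Vx-Vy\|$.

## 3. Existence results

We first show that the midpoint of two approximate endpoints is an approximate endpoint. Deducing demiclosedness from such a property is a familiar device for single-valued nonexpansive mappings; see Bruck [4].

**Lemma 3.1.** *Let $T:C\to CB(C)$ be α-nonexpansive with $-1\le\alpha<0$, and let $y,z$ be η-endpoints. Put $x=\frac12(y+z)$, $t=\frac12\|y-z\|$ and $e=6t\eta+\eta^2$. Then*

$$R_T(x)^2\le4t\sqrt e+e.$$

*Proof.* We may assume $\beta=1$ and $t>0$. Let $v=y-x=x-z$. Interchanging $y$ and $z$ if necessary, assume $h_x(v)\le h_x(-v)$. We have

$$\sup_{a\in Tx}\|a-y\|\le H(Tx,Ty)+\eta,\qquad H(Tx,Ty)\le\sqrt3\,t,\qquad d(x,Ty)^2\ge t^2-2t\eta,$$

and also $t^2-d(y,Tx)^2\le2h_x(v)$. Inserting these in (2.1), we get

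$$\|a-x\|^2-2\langle a-x,v\rangle=\|a-y\|^2-t^2\le2h_x(v)+e,\quad\forall a\in Tx.\tag{3.1}$$

Choose $a\in Tx$ with $\langle a-x,-v\rangle$ tending to $h_x(-v)$, and use $\|a-x\|\ge|\langle a-x,v\rangle|/t$. This gives

$$\frac{h_x(-v)^2}{t^2}+2h_x(-v)\le2h_x(v)+e.$$

Hence $h_x(v)\le h_x(-v)\le t\sqrt e$. By (3.1), $\|a-x\|^2\le4h_x(v)+e\le4t\sqrt e+e$ for all $a\in Tx$. ∎

**Lemma 3.2.** *Let $T:C\to CB(C)$ be α-nonexpansive with $-1\le\alpha<0$. If $x_k\rightharpoonup p$ and $R_T(x_k)\to0$, then $p\in E(T)$.*

*Proof.* Let $M=\sup_k\|x_k-p\|$. Passing to a subsequence, we may assume that $|\langle x_i-p,x_j-p\rangle|\le1/j$ for $i<j$. Fix $N=2^\ell$ and put

$$y_k=\frac1N(x_{k+1}+\dots+x_{k+N}).$$

Applying Lemma 3.1 through $\ell$ levels of midpoints shows that $R_T(y_k)\to0$. On the other hand, $\limsup_k\|y_k-p\|\le M/\sqrt N$. Since $R_T$ is $(1+\sqrt3)$-Lipschitz, $R_T(p)\le(1+\sqrt3)M/\sqrt N$. Now let $\ell\to\infty$. ∎

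**Theorem 3.3.** *Let $T:C\to CB(C)$ be α-nonexpansive with $-1\le\alpha<0$. Then $E(T)$ is closed and convex. It is nonempty if and only if $R_T(x_k)\to0$ for some bounded sequence $\{x_k\}$ in $C$.*

*Proof.* The set $E(T)$ is closed because $R_T$ is continuous. It contains midpoints by Lemma 3.1 with $\eta=0$, so it is convex. If $\{x_k\}$ is bounded and $R_T(x_k)\to0$, Lemma 3.2 applies to a weakly convergent subsequence. The converse is immediate. ∎

**Theorem 3.4.** *Let $\alpha<-1$.*

*(i) Every nonempty closed subset of $C$ is the endpoint set of an α-nonexpansive mapping $T:C\to CB(C)$ with convex values.*

*(ii) On the closed unit ball of $\ell^2$ there is an α-nonexpansive mapping with closed convex values such that $\inf R_T=0$ and $E(T)=\emptyset$.*

*Proof.* Assume that $C$ has more than one point, the other case being trivial. Let $\varphi:C\to[0,\infty)$ be 1-Lipschitz, and put $c=(\beta-1)/(\beta+1)\in(0,1)$. Let $Ux$ be the closed ball with centre $x$ and radius $c\varphi(x)$.

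Suppose $\varphi(x)\ge\varphi(y)$, and put $t=\|x-y\|$ and $s=c(\varphi(x)-\varphi(y))$. Then $s\le ct$ and $s\le c\varphi(x)$. Hence $H(Ux,Uy)\le t+s$ and $d(y,Ux)\le t-s$. Since $(1+\beta)s\le(\beta-1)t$, we have

$$2ts+s^2\le\beta(2ts-s^2),$$

which gives (2.4). By Lemma 2.6, $Tx=P_C(Ux)=C\cap Ux$ is α-nonexpansive. Clearly $R_T\le c\varphi$, and $E(T)$ is the zero set of φ.

For (i), let φ be the distance to the given set. For (ii), take $\varphi(x)=\inf_k(\|x-e_k\|+1/k)$, where $\{e_k\}$ is the standard basis. This function is positive everywhere, and $\varphi(e_k)\to0$. ∎

## 4. Convergence results

We say that $T:C\to K(C)$ has *values of dimension at most $n$* if each $Tx$ lies in an affine subspace of dimension $n\ge1$, which may depend on $x$. This holds, for example, if $\dim X=n$, or if each $Tx$ has at most $n+1$ points. We write $G_Tx$ for the centroid of $\operatorname{conv}Tx$.

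**Lemma 4.1.** *Let $T:C\to K(C)$ be α-nonexpansive, with values of dimension at most $n$ and $-1/n\le\alpha<0$. For $x\in C$ and $p\in E(T)$, put $\Delta=\|x-p\|^2-\|G_Tx-p\|^2$. Then*

$$\Delta\ge0\quad\text{and}\quad R_T(x)^4\le256\,n^2\|x-p\|^2\Delta.$$

*Proof.* Write $g=G_Tx$ and $t=\|x-p\|$, and let $f$ be as in Lemma 2.5. Put $\sigma=\max_{Tx}f$ and $\tau=\max_{Tx}(-f)$. These numbers are nonnegative, and $n\sigma\le\tau$ by (2.2). By convexity, $f\le\sigma$ on $\operatorname{conv}Tx$.

Let $a\in Tx$. By Lemma 2.4, $b=g-\frac1n(a-g)$ lies in $\operatorname{conv}Tx$. Since $g=\frac1{n+1}a+\frac n{n+1}b$,

$$-\Delta=f(g)=\frac{f(a)+nf(b)}{n+1}-\frac1n\|a-g\|^2\le\frac{f(a)+n\sigma}{n+1}-\frac1n\|a-g\|^2.\tag{4.1}$$

First take a point $a=a_0$ with $f(a_0)=-\tau$. Then (4.1) gives $\|a_0-g\|^2\le n\Delta$, and in particular $\Delta\ge0$. Both $g$ and $a_0$ lie within distance $t$ of $p$, so

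$$\tau=\Delta+\|g-p\|^2-\|a_0-p\|^2\le\Delta+2t\sqrt{n\Delta}.$$

Now let $a\in Tx$ be arbitrary. From (4.1), $f(a)\le\sigma$ and $\Delta\le t^2$, we obtain

$$\|a-g\|^2\le n\sigma+n\Delta\le(n+1)\Delta+2t\sqrt{n\Delta}\le4nt\sqrt\Delta.$$

This applies also to $a=x$, because $x\in Tx$. Hence $R_T(x)^2\le16nt\sqrt\Delta$. ∎

**Theorem 4.2.** *Let $F_1:C\times C\to\mathbb R$ and $F_2:Q\times Q\to\mathbb R$ satisfy (A1)–(A4), and let $A:X\to Y$ be bounded and linear. Let $T_1,\dots,T_m:C\to K(C)$ be α-nonexpansive, with values of dimension at most $n$ and $-1/n\le\alpha<0$. Suppose that*

$$\Theta=\bigcap_{i=1}^mE(T_i)\cap SEP(F_1,F_2)\ne\emptyset.$$

*For $x_1\in C$ define*

$$\begin{cases}u_k=J_{r_k}^{F_1}\big(I-\gamma A^*(I-J_{r_k}^{F_2})A\big)x_k,\\[2pt] x_{k+1}=\lambda_{0,k}x_k+\sum_{i=1}^m\lambda_{i,k}G_{T_i}u_k,\end{cases}\tag{4.2}$$

*where $\lambda_{i,k}\ge0$ and $\sum_{i=0}^m\lambda_{i,k}=1$. Assume:*

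*(C1) $\gamma>0$ and $\gamma\|A\|^2<2$;*

*(C2) $\liminf_k\lambda_{i,k}>0$ for $i=1,\dots,m$;*

*(C3) $\inf_kr_k>0$.*

*Then $\{x_k\}$ converges weakly to a point of Θ.*

*Proof.* Put $\xi_k=Ax_k-J_{r_k}^{F_2}Ax_k$ and $w_k=x_k-\gamma A^*\xi_k$, and fix $p\in\Theta$.

**Step 1.** *The sequence $\|x_k-p\|$ converges.* Firm nonexpansiveness gives

$$\langle\xi_k,Ax_k-Ap\rangle\ge\|\xi_k\|^2,\qquad\|u_k-p\|^2\le\|w_k-p\|^2-\|u_k-w_k\|^2.$$

With $c=\gamma(2-\gamma\|A\|^2)>0$, it follows that

$$\|u_k-p\|^2\le\|x_k-p\|^2-c\|\xi_k\|^2-\|u_k-w_k\|^2.$$

Let $\Delta_{i,k}=\|u_k-p\|^2-\|G_{T_i}u_k-p\|^2$, which is nonnegative by Lemma 4.1. By convexity of the squared norm,

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\sum_{i=1}^m\lambda_{i,k}\big(c\|\xi_k\|^2+\|u_k-w_k\|^2+\Delta_{i,k}\big).\tag{4.3}$$

Thus $\|x_k-p\|$ is nonincreasing.

**Step 2.** *The residuals tend to zero.* By (4.3) and (C2), $\xi_k\to0$, $u_k-w_k\to0$ and $\Delta_{i,k}\to0$. Hence $u_k-x_k\to0$. As $\{u_k\}$ is bounded, Lemma 4.1 gives $R_{T_i}(u_k)\to0$ for each $i$.

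**Step 3.** *All weak cluster points lie in Θ.* Suppose $x_k\rightharpoonup q$ along a subsequence. Along it, $u_k\rightharpoonup q$ and $J_{r_k}^{F_2}Ax_k\rightharpoonup Aq$. Since $\alpha\ge-1$, Lemma 3.2 gives $q\in E(T_i)$ for each $i$. Lemma 2.2 gives $q\in EP(F_1)$ and $Aq\in EP(F_2)$.

Lemma 2.3 completes the proof. ∎

If the values are convex, then $G_{T_i}u_k\in T_iu_k$, so (4.2) is an instance of (1.2). Taking $F_1=F_2=0$, $A=0$, $Q=Y$, $m=1$ and $\lambda_{1,k}=1$, and summing the estimate of Lemma 4.1, we obtain the following.

**Corollary 4.3.** *Let $T$ be as in Lemma 4.1, with $E(T)\ne\emptyset$. For $x_1\in C$, the iterates $x_{k+1}=G_Tx_k$ converge weakly to an endpoint, and*

$$\min_{k\le N}R_T(x_k)\le4\sqrt n\;d(x_1,E(T))\,N^{-1/4}.$$

The bound $-1/n$ cannot be lowered.

**Theorem 4.4.** *Let $\alpha<-1/n$, and let $p_0,\dots,p_n\in\mathbb R^n$ be unit vectors with $\langle p_i,p_j\rangle=-1/n$ for $i\ne j$. There are $\eta>0$ and α-nonexpansive mappings $T_0,\dots,T_n:\mathbb R^n\to K(\mathbb R^n)$ with convex values such that*

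$$E(T_j)=\{p_j\},\qquad T_j0=\eta\operatorname{conv}\{p_0,\dots,p_n\}\qquad(j=0,\dots,n).$$

*Consequently, the centroid iteration for $T_j$ stays forever at the non-endpoint $0$ if started there. So does every iteration $x_{k+1}=\Gamma(x_k,Tx_k)$ whose rule Γ satisfies $\|\Gamma(x,Tx)-p\|\le\|x-p\|$ for all α-nonexpansive $T$ on $\mathbb R^n$ with compact convex values, all $x$, and all $p\in E(T)$.*

*Proof.* Let $\eta=(\beta-1/n)/(1+\beta)\in(0,1)$. Fix $j$, write $p=p_j$, and define

$$\theta(x)=\max\{0,1-\langle x,p\rangle\},\qquad Wx=x+\eta\theta(x)p,\qquad V_ix=p+\theta(x)(\eta p_i-p).$$

Set $T_jx=\operatorname{conv}\{x,Wx,V_0x,\dots,V_nx\}$. Since $\sum_ip_i=0$, the value at $0$ is as stated. We have $T_jp=\{p\}$. Conversely, if $x$ is an endpoint, then $Wx=x$ forces $\theta(x)=0$, and so $x=V_0x=p$.

To check (2.4), let $\delta=\theta(x)-\theta(y)\ge0$ and $t=\|x-y\|$. Then $\delta\le t$. The mapping $W$ is nonexpansive, being a convex combination of the identity and the projection onto a half-space. Also

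$$\|V_ix-V_iy\|^2=\delta^2\|\eta p_i-p\|^2\le t^2+\eta(2/n+\eta)\delta^2.$$

Since $\delta\le\theta(x)$, the point $z=x+\eta\delta p$ lies in $[x,Wx]\subset T_jx$. If $\delta>0$, then $\langle y-x,p\rangle\ge\delta$. Hence in all cases

$$t^2-\|y-z\|^2\ge\eta(2-\eta)\delta^2.$$

Our choice of η gives $2/n+\eta\le\beta(2-\eta)$, so (2.4) holds and $T_j$ is α-nonexpansive.

The centroid of $T_j0$ is $0$. For a rule Γ as in the statement, the point $z=\Gamma(0,T_j0)$ does not depend on $j$, and $\|z-p_j\|^2\le1$ for all $j$. Averaging over $j$ gives $\|z\|^2+1\le1$, so $z=0$. ∎

## 5. Complexity results

Theorem 4.4 leaves open whether algorithms with memory can do better. We now allow arbitrary deterministic algorithms. An algorithm knows $C$, α and ε. It chooses points $x\in C$ adaptively, and each evaluation returns the whole set $Tx$. It succeeds when it evaluates $T$ at an ε-endpoint. Only evaluations are counted.

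Let $N(n,\alpha,\varepsilon)$ be the least $N$ with the following property: for every nonempty closed convex subset $C$ of the unit ball of $\mathbb R^n$, some algorithm succeeds within $N$ evaluations for all α-nonexpansive $T:C\to K(C)$ with $E(T)\ne\emptyset$.

The lower bound uses the usual method of instances that an algorithm cannot tell apart [10]. The first lemma constructs them.

**Lemma 5.1.** *Let $0<\beta\le1$ and $m=\lfloor\beta n/160\rfloor\ge1$. There are a closed convex subset $C$ of the unit ball of $\mathbb R^n$, a mapping $T_*:C\to K(C)$, and a finite family $\{T_S\}$ of α-nonexpansive mappings $C\to K(C)$ with convex values, each having an endpoint, such that for every $x\in C$:*

*(a) $R_{T_*}(x)>\beta/30$;*

*(b) the proportion of indices $S$ with $T_Sx\ne T_*x$ is less than $2^{-m}$.*

*Proof.* Put $\rho=\beta/10$. We work on

$$C=\Big\{x\in[0,1]^n:\sum_ix_i\le2m\Big\},$$

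which lies in the ball of radius $\sqrt{2m}$, and rescale at the end. Let $\mathbf 1_B$ denote the indicator vector of $B\subset\{1,\dots,n\}$.

**Step 1.** *Construction.* For $S\subset\{1,\dots,n\}$ with $|S|=2m$, let $p=\mathbf 1_S$ and

$$\Lambda=\Big\{a\in[0,\rho]^n:\ a_i=0\text{ for }i\notin S,\ \sum_ia_i\le m\rho\Big\}.$$

Define

$$\Phi(x)=\max_{a\in\Lambda}\Big(\langle a,p-x\rangle-\tfrac12\|a\|^2\Big),\qquad\theta(x)=\min\Big\{1,\frac{2\Phi(x)}{m\rho}\Big\}\in[0,1].$$

The maximum is attained at $w(x)=P_\Lambda(p-x)$. The mapping

$$Wx=x+w(x)=p-(I-P_\Lambda)(p-x)$$

is nonexpansive. For each $B\subset\{1,\dots,n\}$ with $|B|\le m$, define $V_B$ by

$$(V_Bx)_i=\begin{cases}\max\big\{x_i,\ \min\{x_i+\rho,\ 3\rho\theta(x)\}\big\},&i\in B,\\ x_i,&i\notin B.\end{cases}$$

Note that $V_\emptyset$ is the identity. Let $Ux$ be the convex hull of $Wx$ and all the $V_Bx$, and put $T_Sx=\operatorname{conv}P_C(Ux)$. Define $T_*$ in the same way, but with $W$ omitted and θ replaced by the constant 1. Thus $T_*$ does not depend on $S$.

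Since $w(p)=0$ and $\theta(p)=0$, the point $p$ is an endpoint of $T_S$.

**Step 2.** *$T_S$ is α-nonexpansive.* Let $\delta=\theta(x)-\theta(y)\ge0$ and $t=\|x-y\|$. For $i\in B$,

$$|(V_Bx)_i-(V_By)_i|\le\max\{|x_i-y_i|,\,3\rho\delta\}.$$

Since $W$ is nonexpansive and $|B|\le m$, it follows that

$$H(Ux,Uy)^2-t^2\le9m\rho^2\delta^2.\tag{5.1}$$

Testing the maximum in $\Phi(y)$ with $a=w(x)$ gives $\langle w(x),y-x\rangle\ge\Phi(x)-\Phi(y)$. If $\delta>0$, then $\theta(y)<1$, so the right side is at least $m\rho\delta/2$. Also $\|w(x)\|^2\le m\rho^2$. Hence the point $z=x+\delta w(x)\in Ux$ satisfies

$$t^2-\|y-z\|^2\ge m\rho(1-\rho)\delta^2.\tag{5.2}$$

As $9\rho\le\beta(1-\rho)$, inequalities (5.1) and (5.2) give (2.4), and Lemma 2.6 applies.

**Step 3.** *Proof of (b).* Fix $x\in C$ and let $D=\{i:x_i>\rho\}$. Then $|D|\le2m/\rho\le n/8$. We claim that $T_Sx=T_*x$ whenever $|S\cap D|\le m$.

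Choose $B_0\subset S\setminus D$ with $|B_0|=m$. Testing $\Phi(x)$ with $a=\rho\mathbf 1_{B_0}$ gives

$$\Phi(x)\ge m\rho(1-\tfrac32\rho)\ge m\rho/2,$$

so $\theta(x)=1$. It remains to show that $Wx$ lies in the convex hull of the points $V_Bx$.

Write $w=w(x)$, and suppose that $w_i>0$ for some $i$ with $x_i>2\rho$. Then $i\in S\setminus B_0$. Since the coordinates of $w$ sum to at most $m\rho$, some $j\in B_0$ has $w_j<\rho$. Moving a small amount of mass from $w_i$ to $w_j$ keeps the vector in Λ. It increases the function maximized in $\Phi(x)$ at the rate

$$(x_i+w_i)-(x_j+w_j)>0,$$

which is a contradiction. So $w$ is supported on $\{i:x_i\le2\rho\}$.

Because $m$ is an integer, the vertices of $\{a\in[0,\rho]^n:\sum_i a_i\le m\rho\}$ are the vectors $\rho\mathbf 1_B$ with $|B|\le m$. Thus $w$ is a convex combination of such vectors with $B\subset\{i:x_i\le2\rho\}$. For these sets, $V_Bx=x+\rho\mathbf 1_B$. This proves the claim.

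For a uniformly random $S$, the probability that $|S\cap D|>m$ is at most

$$\binom{2m}{m}\Big(\frac{|D|}n\Big)^m<4^m8^{-m}=2^{-m}.$$

**Step 4.** *Proof of (a).* Choose $B$ disjoint from $D$ with $|B|=m$. Put

$$a=\rho\mathbf 1_B,\qquad z=\mathbf 1_B\in C,\qquad u=P_C(x+a)-x.$$

Then $x+u\in T_*x$. The projection inequality $\langle a-u,z-x-u\rangle\le0$ implies

$$m\rho(1-\rho)\le\langle a,z-x\rangle\le\|u\|\big(\|a\|+\|z-x\|\big)\le\|u\|(\rho+\sqrt3)\sqrt m.$$

Since $\rho\le1/10$, this gives $\|u\|>\frac\rho3\sqrt{2m}$. Inequality (1.1) is invariant under scaling, so dividing all sets by $\sqrt{2m}$ completes the proof. ∎

For the upper bound we keep a finite set of candidates and look for a query that discards many of them whatever the answer. Chen, Li and Yannakakis [5] used this general plan for $\ell_\infty$-contractions. Here the query point is obtained by counting sums of candidates.

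Fix $0<\beta\le1$, $0<\varepsilon\le1$ and a nonempty closed convex subset $C$ of the unit ball of $\mathbb R^n$. Put

$$\ell=\Big\lfloor\frac1{2\beta}\Big\rfloor+1,\qquad\eta=\frac\varepsilon{10\ell},\qquad M=\Big(\frac{50\ell^2}\varepsilon\Big)^n.$$

Every point of $\mathbb R^n$ is within $\eta/2$ of the lattice $\frac\eta{\sqrt n}\mathbb Z^n$. Let $Z_0$ be the set of lattice points within $\eta/2$ of $C$.

Both $Z_0$ and the set of sums of $\ell$ elements of $Z_0$ have at most $M$ points. Indeed, the lattice cubes centred at these points lie in the ball of radius $1.1\ell$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, so their number is at most $(1.1\ell\sqrt{2\pi e}/\eta)^n\le M$.

Let $\mathcal S$ be the set of sublinear functions $h$ on $\mathbb R^n$ with $0\le h\le\|\cdot\|$. For $x\in C$ and $h\in\mathcal S$, say that $z\in Z_0$ *survives* $(x,h)$ if there is $p\in\mathbb R^n$ with

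$$\|p-z\|\le\eta/2,\qquad h(x-p)\le\beta h(p-x),\qquad h(p-x)\ge\varepsilon/4.\tag{5.3}$$

**Lemma 5.2.** *For each nonempty $Z\subset Z_0$ there is $x\in C$ such that, for every $h\in\mathcal S$, at least $|Z|/(\ell M^{1/\ell})$ points of $Z$ do not survive $(x,h)$.*

*Proof.* **Step 1.** *Let $z_1,\dots,z_j\in Z$ with $1\le j\le\ell$, and let $s$ be their sum. Put $x=P_C(s/j)$. Then for every $h\in\mathcal S$, some $z_i$ does not survive $(x,h)$.*

Suppose that all of them survive, with witnesses $p_1,\dots,p_j$ in (5.3). Since $d(\cdot,C)$ is convex, $\|s/j-x\|\le\eta/2$. Hence $v=\sum_i(p_i-x)$ has norm at most $\ell\eta=\varepsilon/10$.

Relabel so that $\mu=h(p_1-x)$ is the largest of the numbers $h(p_i-x)$. We have $p_1-x=v+\sum_{i\ge2}(x-p_i)$ and $(\ell-1)\beta\le\frac12$. Sublinearity therefore gives

$$\mu\le\frac\varepsilon{10}+(\ell-1)\beta\mu\le\frac\varepsilon{10}+\frac\mu2.$$

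So $\mu\le\varepsilon/5$, contrary to (5.3).

**Step 2.** *Counting.* For each $x\in C$, choose $h\in\mathcal S$ for which the number of non-surviving points of $Z$ is least, and let $D(x)$ be the set of those points. Put $q=\max_{x\in C}|D(x)|$. We must show that $q\ge|Z|/(\ell M^{1/\ell})$.

Let $\nu_j$ be the largest number of ordered $j$-tuples from $Z$ that have a common sum, with $\nu_0=1$. By Step 1, each $j$-tuple with sum $s$ has an entry in $D(P_C(s/j))$, and this set depends only on $s$ and $j$. There are $j$ choices for the position of that entry and at most $q$ choices for its value. These choices determine the sum of the remaining entries. Hence

$$\nu_j\le jq\,\nu_{j-1}\qquad(1\le j\le\ell),$$

and so $\nu_\ell\le(\ell q)^\ell$. The $|Z|^\ell$ tuples of length $\ell$ have at most $M$ different sums. Therefore $|Z|^\ell\le M(\ell q)^\ell$, as required. ∎

**Theorem 5.3.** *Let $-1\le\alpha<0$ and $n\ge1$.*

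*(i) If $0<\varepsilon\le|\alpha|/30$, then*

$$N(n,\alpha,\varepsilon)\ge2^{\lfloor|\alpha|n/160\rfloor}.$$

*This remains true if only mappings with convex values are admitted.*

*(ii) If $0<\varepsilon\le1$ and $L=113/(\alpha^2\varepsilon)$, then*

$$N(n,\alpha,\varepsilon)\le\frac{2n}{|\alpha|}\,L^{2|\alpha|n}\ln L.$$

*Proof.* (i) We may assume that $m=\lfloor\beta n/160\rfloor\ge1$. Run any algorithm on the set $C$ of Lemma 5.1, and answer its first $2^m$ queries with $T_*$. By (b), some $T_S$ agrees with $T_*$ at all these points. The algorithm makes the same queries for $T_S$, and by (a) none of them is an ε-endpoint of $T_S$.

(ii) Start with $Z=Z_0$. At each stage, evaluate $T$ at the point $x$ given by Lemma 5.2, and stop if $R_T(x)\le\varepsilon$. Otherwise let $h=h_x/R_T(x)\in\mathcal S$, and delete from $Z$ all points that do not survive $(x,h)$.

Fix $p\in E(T)$ and a point $z\in Z_0$ within $\eta/2$ of $p$. By (2.3), at every unsuccessful stage

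$$h(x-p)\le\beta h(p-x),\qquad h(p-x)\ge R_T(x)/4>\varepsilon/4.$$

Thus $z$ is never deleted. After $k$ unsuccessful evaluations we therefore have

$$1\le|Z|\le M\exp\Big(-\frac k{\ell M^{1/\ell}}\Big).$$

So the total number of evaluations is at most $1+\ell M^{1/\ell}\ln M$. Finally, $\frac1{2\beta}<\ell\le\frac3{2\beta}$ and $M\le L^n$, which gives the stated bound. ∎

**Corollary 5.4.** *(i) For fixed $\alpha\in[-1,0)$ and fixed $\varepsilon\in(0,|\alpha|/30]$, the quantity $\log N(n,\alpha,\varepsilon)$ is of exact order $n$ as $n\to\infty$.*

*(ii) Let $\alpha_n\in[-1,0)$. If $|\alpha_n|n$ is bounded, then $N(n,\alpha_n,\varepsilon)$ is bounded by a polynomial in $n$ and $1/\varepsilon$ for $0<\varepsilon\le1$. If $|\alpha_n|n/\log n\to\infty$, then $N(n,\alpha_n,1/n)$ grows faster than every polynomial in $n$.*

*Proof.* Part (i) and the last assertion follow directly from Theorem 5.3. If $|\alpha_n|\le c/n$, recall that the class grows with $|\alpha|$, and apply Theorem 5.3(ii) with $|\alpha|=\min\{1,c/n\}$. ∎

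**Remark 5.5.** (i) For $0\le\alpha<1$ there is no dependence on the dimension. In that range, (1.1) gives $\|a-p\|\le\|x-p\|$ for all $a\in Tx$ and $p\in E(T)$. Moving halfway to a farthest point of $Tx$ then reduces $\|x-p\|^2$ by at least $R_T(x)^2/4$, so $N(n,\alpha,\varepsilon)\le1+16/\varepsilon^2$. By Corollary 5.4, dimension-free bounds end exactly at $\alpha=0$.

(ii) By Remark 1.1, Theorem 3.3 contains the Hilbert space case of the existence theorem in [12]. Theorem 4.2 carries the weak convergence theorem of [9] to the range $-1/n\le\alpha<0$, for values of dimension at most $n$ and with centroids as selections.

(iii) The constants $-1$ and $-1/n$ in Sections 3 and 4 are exact. We have not determined whether the logarithmic factor in the exponent of Theorem 5.3(ii) is necessary, and we make no claim about the running time of that algorithm.

## References

[1] K. Aoyama, F. Kohsaka, *Fixed point theorem for α-nonexpansive mappings in Banach spaces*, Nonlinear Anal., **74**(2011), 4387–4391.

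[2] D. Ariza-Ruiz, C. Hernández Linares, E. Llorens-Fuster, E. Moreno-Gálvez, *On α-nonexpansive mappings in Banach spaces*, Carpathian J. Math., **32**(2016), 13–28.

[3] T. Bonnesen, W. Fenchel, *Theory of Convex Bodies*, BCS Associates, Moscow, Idaho, 1987.

[4] R.E. Bruck, *On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces*, Israel J. Math., **38**(1981), 304–314.

[5] X. Chen, Y. Li, M. Yannakakis, *Computing a fixed point of contraction maps in polynomial queries*, Proc. 56th ACM Symposium on Theory of Computing, 2024.

[6] P. Cholamjiak, W. Cholamjiak, *Fixed point theorems for hybrid multivalued mappings in Hilbert spaces*, J. Fixed Point Theory Appl., **18**(2016), 673–688.

[7] P.L. Combettes, S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6**(2005), 117–136.

[8] M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity, **5**(1989), 379–416.

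[9] Y. Li, C. Zhang, Y. Wang, *On solving split equilibrium problems and fixed point problems of α-nonexpansive multi-valued mappings in Hilbert spaces*, Fixed Point Theory, **24**(2023), no. 2, 641–660.

[10] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[11] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73**(1967), 591–597.

[12] B. Panyanak, *Endpoints of multivalued nonexpansive mappings in geodesic spaces*, Fixed Point Theory Appl., **2015**(2015), 147.

[13] B. Panyanak, *Approximating endpoints of multi-valued nonexpansive mappings in Banach spaces*, J. Fixed Point Theory Appl., **20**(2018), 77.

[14] S. Suantai, P. Cholamjiak, Y.J. Cho, W. Cholamjiak, *On solving split equilibrium problems and fixed point problems of nonspreading multi-valued mappings in Hilbert spaces*, Fixed Point Theory Appl., **2016**(2016), 35.

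[15] E.-V. Vlatakis-Gkaragkounis, P. Xiong, *On the complexity of finding fixed points for set-valued contractions*, arXiv:2609.14101, 2026.
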